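# Weak Links and Weak Descriptors Suffice for Image Retrieval in Block Models with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Social network kernels use links between images to strengthen a weak visual similarity. We study how much links can contribute when a database has many small classes. In our model, $n$ images form classes of size about $n^\gamma$, with $\gamma<1/2$. A member of a class has on average $a$ links inside it and $b$ irrelevant links. Descriptors are class prototypes plus Gaussian noise, and their inner products have signal-to-noise ratio $\mu$. Put $L=\min\{\log n,\log(2+a+b+1/a)\}$.

(i) Suppose that the dimension and the squared prototype norm are at least $\log^6 n$, and that $\mu\ge n^{-\gamma/6}$. Then a Mercer kernel built from paths of the network recovers every class exactly, with high probability, in polynomial time multiplied by $\exp(O(L^2/\mu))$. For any fixed $a>0$ and $b$, this is polynomial once $\mu\gtrsim1/\log n$, even below the Kesten–Stigum and percolation thresholds. Without links, the corresponding scale is $\log n$.

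(ii) For overlapping classes, large $b$ and $a\le b^{\gamma-\delta}$, the same exponent is a lower bound for polynomials: those of degree below $\min\{n^c,cL^2/\mu\}$ have vanishing correlation with relevance.

(iii) For overlapping classes and fixed $a,b>0$, we consider kernels that see only a small logarithmic radius around the two images. With descriptors as in (i) and $n^{-o(1)}\le\mu=o(\log n)$, their best recall at non-vanishing precision is exactly $1-\xi(a)^2$. Here $\xi(a)$ is the extinction probability of a Poisson($a$) branching process.

**Keywords:** Context-Dependent Kernels, Image Retrieval, Contextual Stochastic Block Model, Low-Degree Polynomials, Percolation.

## 1. Introduction

Visual descriptors often say little about whether two images share a concept, and social links are an obvious second source of evidence. Sahbi and Audibert (2009) combined the two in the social network kernel (SNK). From a matrix $\mathbf D$ of visual distances and adjacency matrices $\mathbf P_\omega$, it iterates

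$$\mathbf K^{(t+1)}\propto\exp\Big\{-\frac{\mathbf D}{\beta}+\frac{\alpha}{\beta}\sum_\omega\big(\mathbf P_\omega\mathbf K^{(t)}\mathbf P_\omega'+\mathbf P_\omega'\mathbf K^{(t)}\mathbf P_\omega\big)\Big\}.\tag{1}$$

They proved that a small context weight gives convergence to a Mercer kernel. On a database with 200 categories, context raised their top-ten precision from 16.2% to 29.6%.

Two questions lie behind that experiment. How weak can the visual similarity be if links are available? And does a kernel that examines the surroundings of two images obtain all the benefit of the links? We address both in a random model with many classes.

### 1.1 Background and Motivations

The usual model for links and descriptors is the contextual stochastic block model. With two classes, recovery becomes possible when the signal-to-noise ratios of the two sources sum to more than one (Deshpande et al., 2018; Lu and Sen, 2023). Baranwal et al. (2023) study optimal local classifiers in such models. Saad and Nosratinia (2018) treat one small community with side information of known distribution.

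For classes of size $m$, the analogous ratios are the Kesten–Stigum quantity $a^2/(a+b)$ and a spectral term of order $\mu m^2/n$. The second vanishes in the regime we study, so extrapolating the additive rule would suggest that weak descriptors do not help.

Each source has been studied separately when there are more than $\sqrt n$ classes.

- For descriptors alone, thresholding pairwise distances works in high dimension once $\mu\gtrsim\log n$. Even et al. (2024) give a low-degree lower bound that matches this up to logarithmic factors.
- For links alone, Chin et al. (2025) go below the Kesten–Stigum threshold, down to about $a=b^\gamma$. Carpentier et al. (2025) support this line with low-degree lower bounds, again up to logarithmic factors.

When $a$ and $\mu$ are small constants and $b$ is large, none of these results gives an efficient method.

### 1.2 Goals and Contributions

Sahbi and Audibert observed that splitting a neighborhood into parts improves their kernel. We push this much further and treat every path of length about $(\log n)/L$ as a separate bag of context images. Few of these bags lie inside one class. However, every class contains many that do, and all bags can be enumerated in polynomial time. Averaging the similarity between two pure bags of size $k$ multiplies its signal-to-noise ratio by $k^2$. This leads to three results.

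(i) **Exact retrieval (Theorem 1).** For high-dimensional descriptors and $\mu\ge n^{-\gamma/6}$, all classes are recovered in polynomial time multiplied by $\exp(O(L^2/\mu))$. Classes may be disjoint or overlapping. Any fixed density of relevant links therefore makes $\mu\gtrsim1/\log n$ sufficient, whatever the fixed density of irrelevant links.

(ii) **A matching low-degree bound (Theorem 4).** For overlapping classes, large $b$ and $a\le b^{\gamma-\delta}$, polynomial similarities need degree of order at least $\min\{n^c,L^2/\mu\}$. The line $a=b^\gamma$ is the right boundary: for fixed large $b$ and $b^{\gamma+\delta}\le a\le b$, links alone suffice (Proposition 5).

(iii) **A sharp threshold for local kernels (Theorem 6).** For overlapping classes, fixed $a,b>0$ and $\mu=o(\log n)$, kernels of small logarithmic radius fail when $a\le1$. When $a>1$, with high-dimensional descriptors and $\mu\ge n^{-o(1)}$, we find their best recall exactly. It depends on neither $b$ nor $\mu$.

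Several ingredients have precedents. Extending a guessed subset is standard for planted cliques (Alon et al., 1998). Scanning over paths appears in Arias-Castro et al. (2008). Kong et al. (2020) cluster a few large groups of samples in order to classify small ones, although their groups are given and known to be pure. The lower bound uses the framework of Hopkins (2018) and Schramm and Wein (2022), and removes rare dense subgraphs as in Dhawan et al. (2023).

Section 2 presents the model and the kernel. Section 3 states the limits on what context can achieve. Sections 4 and 5 discuss the results and conclude, and the appendix contains the remaining proofs.

## 2. Similarity from Bags of Context

### 2.1 Concepts, Links and Descriptors

Fix $\gamma\in(0,1/2)$ and $\nu>0$. Let $\mathcal X$ be a set of $n$ images, and put $m=n^\gamma$ and $\rho=m/n$. Other parameters may depend on $n$ unless we call them fixed. All statements are for large $n$.

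In the **overlapping model**, the number of concepts is Poisson with mean $q$, where $1\le q\le\nu n/m$. An image thus carries at most $\nu$ concepts on average. Each concept $c$ independently receives:

- a class $U_c$, containing each image independently with probability $\rho$;
- a prototype $\theta_c$, uniform in $\{\pm\Delta/\sqrt p\}^p$;
- a multigraph $H_c$, with an independent Poisson($a/m$) number of links on each pair in $U_c$.

An independent background multigraph $H_0$ has a Poisson($b/n$) number of links on each pair of images. We observe

$$\mathbf P=H_0+\sum_cH_c,\qquad \psi(x)=\sum_{c:\,x\in U_c}\theta_c+z_x,\tag{2}$$

where the $z_x$ are independent standard Gaussian vectors in $\mathbb R^p$.

In the **disjoint model**, each image instead receives exactly one of $\lfloor n/m\rfloor$ concepts, uniformly and independently, and we set $\nu=1$. This is a sparse contextual block model with many classes.

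The relevance of $y$ to the query $x$ is

$$\mathbf R_{x,y}=\#\{c:\ x,y\in U_c\}.$$

For $x\ne y$, the inner product $\langle\psi(x),\psi(y)\rangle$ has conditional mean $\Delta^2\mathbf R_{x,y}$, and $\langle z_x,z_y\rangle$ has variance $p$. We therefore define

$$\mu=\frac{\Delta^4}{p},\qquad L_0=\log\Big(2+a+b+\frac1a\Big),\qquad L=\min\{L_0,\log n\}.$$

The case $a=0$, where links are uninformative, has $L=\log n$. Our algorithms know the model parameters, and we count real arithmetic operations. Those that use descriptors require

$$\min\{p,\Delta^2\}\ge\log^6n.\tag{3}$$

### 2.2 Kernel Design

Take three disjoint blocks of $\lfloor p/3\rfloor$ coordinates, and let $\psi^i$ be the restriction of $\psi$ to block $i$. Put $\Delta_1^2=\Delta^2\lfloor p/3\rfloor/p$. For nonempty sets of images $A,B$, define

$$S^i(A,B)=\frac1{\Delta_1^2|A||B|}\sum_{x\in A,\ y\in B,\ x\ne y}\langle\psi^i(x),\psi^i(y)\rangle .$$

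This has the form of the context term $\mathbf P\mathbf K\mathbf P'$ in (1), with normalized indicators of $A$ and $B$ as rows of $\mathbf P$. Here the visual evidence will choose the rows.

The procedure has integer parameters $k,j,N$. A **bag** is the vertex set of a self-avoiding path with $k$ vertices. First enumerate the paths with at most $k$ vertices, and stop with no output if there are more than $n^4$. Then, for each union $A$ of $j$ disjoint bags, do the following.

1. Greedily select a maximal family of disjoint bags $B$ that avoid $A$ and satisfy $S^1(A,B)\ge0.98$. Let $W$ be their union. Discard $A$ if $|W|<N$.
2. Let $V=\{x:S^2(W,\{x\})\ge1/2\}$. Discard $A$ if $|V|<N$.
3. Output $V$ if $S^3(V,\{x\})$ is at least $0.9$ for every $x\in V$ and at most $0.1$ for every $x\notin V$.

The **bag kernel** is

$$\mathbf K_{x,y}=\sum_V\mathbf 1_{\{x\in V\}}\mathbf 1_{\{y\in V\}},$$

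summed over the distinct output sets. It is a Gram matrix, hence a Mercer kernel.

### 2.3 Exact Retrieval

**Theorem 1** *In either model, let $a,b\ge0$ be arbitrary. Assume (3) and $\mu\ge n^{-\gamma/6}$. For suitable $k,j,N$, the bag kernel equals $\mathbf R$ with probability $1-o(1)$. It is computed in time*

$$O(pn^2)+n^C\exp(CL^2/\mu),$$

*where $C$ depends only on $\gamma$ and $\nu$.*

**Proof** See the appendix. ■

The time is polynomial when $\mu\gtrsim L^2/\log n$. For constant $\mu$, this allows $a$ as small as $\exp(-\sqrt{\log n})$ together with $b$ as large as $\exp(\sqrt{\log n})$.

The main step holds for arbitrary networks. Call a family of classes **regular** if there are at most $n^2$ classes, each image lies in at most $\log n$ of them, and any two share at most $\log n$ images. A member of a class is **private** if it lies in no other class. A class is **rich** if it contains $2N$ disjoint bags of private members.

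**Proposition 2** *Fix $\eta\in(0,1)$. Consider at most $n$ images with deterministic regular classes, a deterministic network, and descriptors as in (2). Assume (3), $\mu\ge n^{-\eta/3}$ and $1\le k\le\log n$. Take*

$$N=\lceil n^\eta\rceil,\qquad j=\Big\lceil\frac{C_0\log n}{\mu k^2}\Big\rceil,$$

*where $C_0$ is a large absolute constant. The procedure runs in time $O(pn^2)+n^{O(j)}$. With probability $1-O(n^{-3})$, every output is a class and, unless the path enumeration is stopped, every rich class is output.*

**Proof** See the appendix. ■

The next lemma supplies what we need from random networks. Put

$$d=2+b+(2+\nu)a,\qquad c_0=e^{-3\nu}/2.$$

**Lemma 3** *(a) In either model, with probability $1-O(n^{-3})$, the classes are regular and each has at least $c_0m$ private members.*

*(b) In either model, a given path with $\ell\le1/\rho$ links is present in $\mathbf P$ with probability at most $(d/n)^\ell$.*

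*(c) In the overlapping model, let $T$ be a union of $J$ internally disjoint paths from $x$ to $y$, each of length at least two, with $\ell\le1/\rho$ links in total. Then*

$$\mathbb P(T\subset\mathbf P,\ \mathbf R_{x,y}=0)\le J^{2J}(d/n)^\ell.$$

**Proof** See the appendix. ■

## 3. The Limits of Context

This section concerns the overlapping model. Fix two distinct images $x,y$. Then $\mathbf R_{x,y}$ is Poisson with mean $\lambda=q\rho^2$, and $n^{2\gamma-2}\le\lambda\le\nu n^{-1/2}$.

A **rule** is an event $\mathcal A$ determined by the data, meaning that $y$ is returned for the query $x$. Its recall is $\mathbb P(\mathcal A\mid\mathbf R_{x,y}\ge1)$, and its precision is $\mathbb P(\mathbf R_{x,y}\ge1\mid\mathcal A)$. For a real-valued similarity $f$, put

$$\operatorname{Corr}(f)=\frac{\mathbb E[f\,\mathbf R_{x,y}]}{\sqrt{\mathbb Ef^2\ \mathbb E\mathbf R_{x,y}^2}}.$$

For the indicator of a rule, $\operatorname{Corr}^2$ is at least $1-o(1)$ times the product of precision and recall.

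### 3.1 Polynomial Similarities

**Theorem 4** *Fix $\delta\in(0,\gamma)$. There are $b_0,c>0$, depending only on $\gamma,\nu,\delta$, with the following property. Let $b\ge b_0$ and $0\le a\le b^{\gamma-\delta}$, with $p$ and $\Delta$ arbitrary. Let $f$ be a nonzero polynomial in $(\mathbf P,\psi)$ of total degree at most $n^c$, and of degree at most $cL^2/\mu$ in the descriptors. Then*

$$\operatorname{Corr}(f)\le n^{-c}.$$

**Proof** See the appendix. ■

In this range $L_0\asymp\log(b/a)$. Under (3), Theorems 1 and 4 meet at the scale

$$\mu_\star=\frac{\min\{\log(b/a),\log n\}^2}{\log n}.$$

If $\mu\gtrsim\mu_\star$, exact retrieval takes polynomial time. If $\mu=o(\mu_\star)$, all polynomials up to some degree $\omega(\log n)$ fail. The scale is $\log n$ without relevant links and $1/\log n$ for fixed $a>0$ and $b$. In this sense, context is worth a factor of $\log^2n$.

Beyond the line $a=b^\gamma$, descriptors are no longer needed. The following is the analogue, for our model, of the phenomenon found by Chin et al. (2025).

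**Proposition 5** *Fix $\delta>0$. For every sufficiently large fixed $b$ and every fixed $a\in[b^{\gamma+\delta},b]$, there is a polynomial-time rule, using only links, with precision $1-o(1)$ and recall at least $0.99$.*

**Proof** See the appendix. ■

### 3.2 Local Kernels

A rule is **$t$-local** if it depends only on the images within distance $t$ of $\{x,y\}$, their descriptors, and the links among them. Its running time is unrestricted. Let $\xi(a)$ be the smallest solution in $[0,1]$ of $\xi=e^{-a(1-\xi)}$. Thus $\xi(a)=1$ exactly when $a\le1$.

**Theorem 6** *Fix $a,b>0$ and $0<\sigma\le\gamma/(5\log d)$. Let $t=\lfloor\sigma\log n\rfloor$.*

*(a) Suppose $\mu=o(\log n)$, and fix $\varepsilon>0$. Every $t$-local rule with recall at least $1-\xi(a)^2+\varepsilon$ has precision at most $\lambda n^{o(1)}$, which tends to zero.*

*(b) Suppose $a>1$, (3) holds, and $\mu\ge n^{-o(1)}$. Some $t$-local rule has precision $1-o(1)$ and recall at least $1-\xi(a)^2-o(1)$. It runs in polynomial time if $\mu\gtrsim1/\log n$.*

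**Proof** See the appendix. ■

For local kernels, the threshold is therefore percolation of the relevant links, regardless of how many irrelevant links surround them.

## 4. Discussion

**Relation to SNK.** If its normalizing constants are treated as fixed numbers, the $t$-th iterate of (1) is $t$-local. So are $t$-step diffusion kernels. When $a\le1$ and $\mu=o(\log n)$, Theorem 6 shows that thresholding any of them, for $t\le\sigma\log n$, cannot give both constant recall and constant precision. The bag kernel succeeds because it uses context found elsewhere in the database. A few well-connected members reveal a class, and the others are then recognized by their descriptors.

**Scope.** Theorem 4 is an unconditional statement about polynomials. It is the customary evidence of computational hardness, but it does not rule out all polynomial-time algorithms. Both lower bounds use the Poisson number of overlapping concepts, and we have not proved them for the disjoint model. Condition (3) excludes descriptors of bounded dimension. The results are asymptotic, and the polynomial running time has not been optimized.

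## 5. Conclusion

In block models with many small classes and high-dimensional descriptors, any fixed density of relevant links permits exact retrieval in polynomial time at $\mu\asymp1/\log n$. For overlapping classes with sufficiently noisy links, low-degree polynomials cannot improve this scale, and local kernels reach it only when the relevant links percolate. Natural next steps are a lower bound for disjoint classes, a hardness reduction from planted clique, and a practical way to select bags.

## Appendix

**Proof [Proposition 2]** There are at most $n^{4j}$ sets $A$. Once the Gram matrices are known, each is processed in time $n^{O(1)}$. This gives the running time.

Write $f_c(A)=|A\cap U_c|/|A|$ and $R(A,B)=\sum_cf_c(A)f_c(B)$. The latter is the average of $\mathbf R$ over $A\times B$.

*Concentration.* Work in one block of coordinates, and write $\psi(x)=u_x+z_x$. By Hoeffding's inequality and Gaussian tails, there is an event $\mathcal E_i$ of probability $1-O(n^{-3})$ on which

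$$|\langle\theta_c,\theta_{c'}\rangle|\le C\Delta_1^2\sqrt{\frac{\log n}{p}}\quad(c\ne c'),\qquad|\langle u_x,z_y\rangle|\le C\Delta_1\log^{3/2}n.$$

The second bound uses $\|u_x\|\le\Delta_1\log n$. By (3), uniformly in $x\ne y$,

$$\Delta_1^{-2}\langle\psi(x),\psi(y)\rangle=\mathbf R_{x,y}+\Delta_1^{-2}\langle z_x,z_y\rangle+o(1).$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $z$ and a matrix $M$ with zero diagonal,

$$\mathbb P(|z'Mz|>s)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|_{\rm op}\}\big).$$

The sum of $\langle z_x,z_y\rangle$ over $x\in A$, $y\in B$, $x\ne y$ is such a form, with $\|M\|_F^2\le p|A||B|$ and $\|M\|_{\rm op}^2\le|A||B|$. Hence, with an absolute constant $c_1>0$,

$$\mathbb P\big(\mathcal E_i,\ |S^i(A,B)-R(A,B)|>0.01\big)\le2\exp\Big(-c_1\min\big\{\mu|A||B|,\ \Delta^2\sqrt{|A||B|}\big\}\Big).\tag{4}$$

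This holds for fixed disjoint $A,B$. It also holds when $|A|\ge N$ and $B$ is a singleton, since the omitted diagonal term is then at most $(\log n)/N$.

*Large sets.* Let $|V|\ge N$, and let $\mathcal C$ be a family of at most $\log^3n$ classes. Bonferroni's inequality gives

$$\sum_{c\in\mathcal C}f_c(V)\le1+|\mathcal C|^2\frac{\log n}{N}=1+o(1).\tag{5}$$

Applying this to a class $c$ together with the classes of $x$, we obtain

$$R(V,\{x\})\ge f_c(V)\ \ (x\in U_c),\qquad R(V,\{x\})\le1-f_c(V)+o(1)\ \ (x\notin U_c).\tag{6}$$

*Steps 1 and 2.* Note that $j\le N$. For each rich class $U_c$, fix a union $A_c$ of $j$ of its $2N$ private bags. This choice does not depend on the descriptors, and $R(A_c,B)=f_c(B)$ for every bag $B$.

We have $\mu|A_c||B|\ge C_0\log n$. Apply (4) to the at most $n^6$ pairs $(A_c,B)$ with $B\cap A_c=\emptyset$. With probability $1-O(n^{-3})$, all of them satisfy $|S^1(A_c,B)-f_c(B)|\le0.01$.

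Every selected bag then has $f_c(B)\ge0.97$, so $f_c(W)\ge0.97$. The other $2N-j$ private bags pass the test. By maximality each of them meets $W$, so $|W|\ge N$.

The set $W$ is independent of the second block. By (4) and (6), Step 2 gives $V=U_c$ for all rich classes, with probability $1-O(n^{-3})$.

*Step 3.* The at most $n^{4j}$ candidates $V$ are independent of the third block. We have

$$j\log n=O(n^{\eta/3}\log^2n),\qquad\min\{\mu N,\Delta^2\sqrt N\}\ge n^{\eta/2}.$$

So, with probability $1-O(n^{-3})$, the estimate $|S^3(V,\{x\})-R(V,\{x\})|\le0.01$ holds for all candidates and all $x$. By (6), a candidate that is a class passes.

Conversely, suppose that $V$ passes. Averaging over $x\in V$ gives $\sum_cf_c(V)^2\ge0.89$. Since $\sum_cf_c(V)\le\log n$, the classes with $f_c(V)<\log^{-2}n$ contribute at most $1/\log n$. At most $\log^3n$ classes remain, so (5) yields one with $f_c(V)\ge0.88$.

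By (6), each member of $U_c$ has score above $0.1$ and must lie in $V$. Each non-member has score below $0.9$ and must lie outside $V$. Thus $V=U_c$. ■

**Proof [Lemma 3]** (a) In the overlapping model, the number $Q$ of concepts is at most $2\nu n/m$, except with probability $\exp(-\Omega(n/m))$. The number of concepts of an image is Poisson with mean at most $\nu$. The size of the intersection of two classes is binomial with mean below one. Each of these exceeds $\log n$ with superpolynomially small probability.

Given $Q\le2\nu n/m$, the number of private members of a class is binomial with mean $m(1-\rho)^{Q-1}\ge2c_0m$. Chernoff's bound finishes the argument. In the disjoint model all members are private, and Chernoff's bound again applies.

(b), (c) In the overlapping model, attribute each link to the background or to a concept, and take a union bound over attributions. The links attributed to one concept form a forest. In (c), this holds because every cycle of $T$ contains both $x$ and $y$.

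A forest with $f$ links and $i$ components is present in $H_c$ with probability at most

$$\rho^{f+i}(a/m)^f=\rho^i(a/n)^f.$$

Assign the components to concepts one at a time. A new concept contributes a factor $q$, by the factorial moments of the Poisson law, and at most $\ell$ concepts are already in use. Each component therefore contributes at most $(q+\ell)\rho\le\nu+1$.

Along a path, a link is either background, or continues the preceding component, or starts a new one. These choices have total weight at most $(b+a+(\nu+1)a)/n\le d/n$. This proves (b). In (c), there are at most $J^{2J}$ ways to merge components at $x$ and $y$, and merging only removes factors $\nu+1$.

In the disjoint model, the events that consecutive vertices of a path share a concept are independent. Each link thus contributes at most $(b+2a)/n$. ■

**Proof [Theorem 1]** Take $\eta=\gamma/2$ and $k=1+\lfloor c_2(\log n)/L_0\rfloor$, where $c_2>0$ is small in terms of $\gamma$ and $\nu$. Then $c_2(\log n)/L\le k\le\log n$, so $j\log n=O(\log n+L^2/\mu)$.

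By Proposition 2 and Lemma 3(a), it remains to show that there are few paths and that every class is rich. Both are clear if $k=1$, so assume $k\ge2$.

Since $d\le(2+\nu)e^{L_0}$, Lemma 3(b) bounds the expected number of paths with at most $k$ vertices by $2nd^{k-1}\le n^2$. By Markov's inequality, the enumeration is completed with probability $1-o(1)$.

Now condition on the classes and fix $c$. Make $\lfloor c_0m/(2k)\rfloor$ attempts to build a bag. An attempt starts at an unused private member and tries $k-1$ times to follow a link of $H_c$ to another unused private member. Visited images become used.

At least $c_0m/2$ private members always remain unused, and their links to the current image have not been examined. Whatever the past, each step succeeds with probability at least

$$s_0=1-e^{-c_0a/2}\ge\frac{c_0}{4}e^{-L_0}.\tag{7}$$

For small $c_2$, each attempt succeeds with conditional probability at least $s_0^{k-1}\ge m^{-1/4}$. By Chernoff's bound, there are at least $2N=2\lceil\sqrt m\rceil$ successes, except with probability $e^{-\sqrt m}$. A union bound over classes completes the proof. ■

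**Adding one concept.** The remaining proofs use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson($q$) number of independent concepts and an integrable function $g$, it reads

$$\mathbb E\sum_cg(c,\text{all concepts})=q\,\mathbb E\,g(c_*,\text{all concepts together with }c_*),$$

where $c_*$ is an independent extra concept.

We write $(U,\theta,H)$ for an extra concept conditioned on $x,y\in U$. Adding it gives a law within $O(\lambda)$, in total variation, of the model conditioned on $\mathbf R_{x,y}\ge1$. Indeed, under both laws exactly one concept contains $x$ and $y$ with probability $1-O(\lambda)$, and the two laws agree given that event. We also put

$$\kappa=a^2/b,\qquad\tau=m^2/n=m^{2-1/\gamma}.$$

**Proof [Theorem 4]** Choose $\varepsilon\in(0,1)$ so small that

$$s=\frac{1/\gamma-2+\varepsilon}{1-\varepsilon}\quad\text{satisfies}\quad(\gamma-\delta)(2+s)\le1-\delta.$$

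This is possible because the left side equals $1-\delta/\gamma<1-\delta$ at $\varepsilon=0$. Put $M=n^c+2$, with $c$ small enough that $M^2\le m^{\varepsilon/2}$. Let $D$ be the degree of $f$ in the descriptors, and put $h=\sqrt{\mu D}\le\sqrt c\,L$.

*Step 1: removing rare subgraphs.* For a multigraph, let $\ell$ count its links with multiplicity, and let $v$ count its vertices other than $x,y$. Its excess is $X=\ell-v$.

A *piece* is a multigraph of one of two kinds. A *rooted* piece contains $x$ and $y$, and each of its vertices is connected to one of them. A *free* piece is connected and avoids both. Every piece has $X\ge0$, except free trees, which have $X=-1$. A single vertex counts as a free tree.

A piece is described by a plane spanning forest and its remaining links. Up to isomorphisms fixing $x$ and $y$, there are at most $4^{v+2}(v+2)^{2X}$ rooted pieces and $4^vv^{2X+2}$ free pieces with given $v$ and $X$. For $0\le X\le\ell\le n^c$, the number of types is therefore at most

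$$17\cdot16^\ell M^{2X}.\tag{8}$$

Call a multigraph *good* if it contains no piece with

$$\ell\le n^c,\qquad X\ge1,\qquad(32a)^\ell\le m^{(1-\varepsilon)X}.$$

Subgraphs of good multigraphs are good. A given type of piece occurs in $H$ with probability at most $(n\rho)^v(a/m)^\ell=a^\ell m^{-X}$. By (8),

$$\mathbb P(H\text{ is not good})\le17\sum_{\ell\ge1}2^{-\ell}\sum_{X\ge1}(M^2m^{-\varepsilon})^X=O(m^{-\varepsilon/2}).\tag{9}$$

Put $w=\max\{5,32^s\}\,e^{-\delta L_0/2}$. We claim that $\kappa\le w$, and that every good piece with $X\ge0$ and $\ell\le n^c$ satisfies

$$\kappa^\ell(M^2/\tau)^X\le w^\ell.\tag{10}$$

If $32a\le1$, goodness forces $X=0$, and $\kappa\le a/b\le5e^{-L_0}$. If $32a>1$, goodness gives $(M^2/\tau)^X\le(32a)^{s\ell}$. In that case $e^{L_0}\le34+2b\le b^2$, and so

$$\kappa\le\kappa(32a)^s=32^sa^{2+s}/b\le32^sb^{-\delta}\le w.$$

This proves the claim.

*Step 2: reduction to one extra concept.* Write $\mathbf R_{x,y}=R_{\rm good}+R_{\rm bad}$, according to whether $H_c$ is good. By (9), $R_{\rm bad}$ is Poisson with mean $O(\lambda m^{-\varepsilon/2})$. By the Cauchy–Schwarz inequality, it contributes $O(m^{-\varepsilon/4})$ to $\operatorname{Corr}(f)$. The Mecke formula gives

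$$\mathbb E[fR_{\rm good}]=\lambda\,\mathbb E\big[\mathbf 1_{\{H\text{ good}\}}f(\mathbf P+H,\ \psi+\mathbf 1_U\theta')\big].$$

Condition on the original concepts. Then $f$ is a polynomial in $(H_0,z)$ with the same degree bounds. Expand it in the orthogonal basis $C_\Gamma(H_0)\,\mathrm{He}_I(z)$ of products of monic Charlier and Hermite polynomials. Here $\Gamma$ is a multiset of $\ell$ links, and $I$ is a multi-index on $\mathcal X\times\{1,\dots,p\}$.

This basis element has squared norm $\Gamma!\,I!\,(b/n)^\ell$. For deterministic shifts $H$ and $u$,

$$\mathbb E\,C_\Gamma(H_0+H)=(H)_\Gamma,\qquad\mathbb E\,\mathrm{He}_I(z+u)=u^I,$$

where $(H)_\Gamma$ is a product of falling factorials. These identities follow from the generating functions $(1+r)^{H_0}e^{-rb/n}$ and $e^{rz-r^2/2}$.

Apply the Cauchy–Schwarz inequality, and then average over the original concepts. We get

$$\mathbb E[fR_{\rm good}]\le\lambda\sqrt{\Xi\ \mathbb Ef^2},\qquad\Xi=\sum_{\ell(\Gamma)\le n^c,\ |I|\le D}\frac{\big(\mathbb E[\mathbf 1_{\{H\text{ good}\}}(H)_\Gamma(\mathbf 1_U\theta')^I]\big)^2}{\Gamma!\,I!\,(b/n)^\ell}.\tag{11}$$

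*Step 3: summing over descriptors.* Let $Y$ consist of $x$, $y$ and all images touched by $\Gamma$ or $I$, and put $v=|Y|-2$. The expectation in (11) vanishes unless $\Gamma$ is good. Its absolute value is at most

$$\rho^v(a/m)^\ell\,|\mathbb E\theta^I|,\qquad\text{where }\theta^I=\prod_{u,i}\theta_i^{I_{u,i}}.$$

Let $\tilde\theta$ be an independent copy of $\theta$. Then $\langle\theta,\tilde\theta\rangle$ is a Rademacher sum of variance $\mu$. Its odd moments vanish, and for $2i\le D$ its moment of order $2i$ is at most $(2i-1)!!\,\mu^i\le h^{2i}$. The multinomial theorem gives

$$\sum_{I\text{ on }Y,\ |I|\le D}\frac{(\mathbb E\theta^I)^2}{I!}=\sum_{r\le D}\frac{|Y|^r\,\mathbb E\langle\theta,\tilde\theta\rangle^r}{r!}\le e^{h|Y|}.$$

The descriptors thus contribute a factor of at most $e^h$ per vertex.

*Step 4: summing over links.* The multigraph $(Y,\Gamma)$ splits into one rooted piece and a set of free pieces, and our bound factors over them. A type of piece has at most $n^v$ labeled copies. Its total weight is therefore at most

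$$n^v\rho^{2v}e^{hv}\Big(\frac{a^2n}{m^2b}\Big)^\ell=e^{hv}\kappa^\ell\tau^{-X}.\tag{12}$$

Consequently $\Xi\le e^{2h}Z_{\rm root}\exp(Z_{\rm free})$, where each $Z$ sums (12) over the good types of that kind with $\ell\le n^c$.

Choose $c$ with $\sqrt c\le\min\{\delta/4,(1-2\gamma)/2\}$. Since $h\le\sqrt c\,L_0$ and $L_0\ge\log b_0$, a large $b_0$ ensures $16e^hw\le1/2$. By (8) and (10), the pieces with $X\ge0$ contribute at most

$$17\sum_{\ell\ge0}(\ell+1)(16e^hw)^\ell\le68.$$

Since $h\le\sqrt c\log n$, the free trees contribute at most

$$\tau\sum_{v\ge1}4^ve^{hv}\kappa^{v-1}\le8\tau e^h=o(1).$$

Hence $\Xi=O(e^{2h})$. As $\mathbb E\mathbf R_{x,y}^2\ge\lambda$, we conclude that

$$\operatorname{Corr}(f)\le O(\sqrt\lambda\,e^h)+O(m^{-\varepsilon/4})=O\big(n^{-1/4+\sqrt c}+n^{-\gamma\varepsilon/4}\big).$$

This is at most $n^{-c}$ when $c$ is small enough. ■

**Proof [Proposition 5]** Choose $\varepsilon>0$ with $(1-\varepsilon)(\gamma+\delta)>\gamma$. Put $J=\lceil3/\varepsilon\rceil$ and $t=\lfloor(1-\varepsilon)\log n/\log d\rfloor$. Accept if $x$ and $y$ are joined by $J$ internally disjoint paths with lengths between $2$ and $t$.

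To decide this, enumerate the paths of length at most $t$ from $x$, rejecting if there are more than $n^4$, and examine all $J$-tuples. By Lemma 3(b), the enumeration is stopped with probability $O(n^{-3})=o(\lambda)$. By Lemma 3(c),

$$\mathbb P(\text{accept},\ \mathbf R_{x,y}=0)\le J^{2J}(2d^t/n)^J=O(n^{-3})=o(\lambda).$$

For the recall, add the extra concept and split $U\setminus\{x,y\}$ into $J$ nearly equal parts. With high probability, each part together with $x,y$ carries a graph that dominates an Erdős–Rényi graph of mean degree $a'=a/(2J)$. These graphs are independent apart from the link $xy$, which is absent with probability $1-o(1)$.

We use the following fact (van der Hofstad, 2024, Chapter 2). In an Erdős–Rényi graph with $n'$ vertices and fixed mean degree $a'>1$, two given vertices are within distance $(1+o(1))\log n'/\log a'$ with probability $(1-\xi(a'))^2-o(1)$.

For large $b$, we have $(1-\varepsilon)\log a'>\gamma\log d$, so this distance is at most $t$. The recall is thus at least $(1-\xi(a'))^{2J}-o(1)$, which exceeds $0.99$ for large $b$. The precision then tends to one. ■

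**Proof [Theorem 6]** Note that $a^t\le d^t\le m^{1/5}$. Add the extra concept, and explore $H$ breadth first from $x$ and $y$.

With high probability $\big||U|-m\big|\le m^{2/3}$. While at most $m^{1/4}$ vertices have been found, each offspring law is within $O(m^{-1/3})$ of Poisson($a$) in total variation, and with high probability no collision occurs. The first $t$ generations can therefore be coupled, with probability $1-o(1)$, to two independent Poisson($a$) Galton–Watson trees.

(a) Let $F$ be the union of the components of $x$ and $y$ in $H$. Let $\mathcal F$ be the event that these are two distinct trees with at most $r$ vertices in total. For a large fixed $r$, we have $\mathbb P(\mathcal F)\ge\xi(a)^2-\varepsilon/4$. So, with the extra concept added, $\mathcal A\cap\mathcal F$ has probability at least $\varepsilon/2$.

Now add only $F$ instead: insert its links, and add $\theta$ to the descriptors of its vertex set $V(F)$. The data seen by a $t$-local rule are unchanged, unless a member of $U\setminus V(F)$ is within distance $t$ of $V(F)$ in the original network. That network is independent of $(U,H)$. By Lemma 3(b), this exception has probability $O(rm\,d^t/n)=o(1)$ on $\mathcal F$. Hence $\mathcal A\cap\mathcal F$ still has probability at least $\varepsilon/3$.

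Condition on the original concepts. Adding $(F,\theta)$ multiplies the density of $(H_0,z)$ by

$$\Lambda_{F,\theta}=\prod_{e\in F}\frac{nH_0(e)}{b}\prod_{u\in V(F)}\exp\big(\langle\theta,z_u\rangle-\Delta^2/2\big).$$

Put $\Lambda=\mathbb E_{F,\theta}[\mathbf 1_{\mathcal F}\Lambda_{F,\theta}]$. We have shown that $\mathbb E[\mathbf 1_{\mathcal A}\Lambda]\ge\varepsilon/3$. With tildes denoting an independent copy,

$$\begin{aligned}\mathbb E\Lambda^2&=\mathbb E\Big[\mathbf 1_{\mathcal F}\mathbf 1_{\tilde{\mathcal F}}\,(1+n/b)^{\ell(F\cap\tilde F)}\exp\big(|V(F)\cap V(\tilde F)|\langle\theta,\tilde\theta\rangle\big)\Big]\\&\le e^{\mu r^2/2}\sum_\Gamma(n/b)^{\ell(\Gamma)}\,\mathbb P(\Gamma\subset F,\ \mathcal F)^2.\end{aligned}$$

The sum runs over sets of links $\Gamma$. Only forests with at most $r$ vertices that do not connect $x$ to $y$ contribute. They have $X\le0$ and finitely many types. As in (12), each type contributes at most $\kappa^\ell\tau^{-X}\le\kappa^\ell$.

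Thus $\mathbb E\Lambda^2=O(e^{\mu r^2/2})=n^{o(1)}$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal A)\ge n^{-o(1)}$, and the precision is at most $\lambda/\mathbb P(\mathcal A)$.

(b) Put $\eta=(\sigma\log a)/7$ and $k=\lfloor\sigma'\log n\rfloor$. Here $\sigma'\le\sigma/3$ is a positive constant so small that $s_0^k\ge n^{-\eta/2}$, with $s_0$ as in (7). Run the procedure of Proposition 2 on the images within distance $t$ of $\{x,y\}$. Accept if some output contains both $x$ and $y$. Since $j=O(1+1/(\mu\log n))$, the running time is as claimed.

This sub-database is selected without reference to the descriptors, so Proposition 2 applies to the restricted classes. By that proposition and Lemma 3, outside an event of probability $O(n^{-5/2})=o(\lambda)$, the enumeration is completed, every output is a restricted class, and every rich restricted class is output. In particular, false acceptances have probability $o(\lambda)$.

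It remains to show that the restriction of the extra class is rich with probability at least $1-\xi(a)^2-o(1)$. As in Lemma 3(a), this class has at least $c_0m$ private members with high probability.

At least one of the two Galton–Watson trees survives with probability $1-\xi(a)^2$. By the Kesten–Stigum limit theorem, on survival the size of generation $i$ divided by $a^i$ converges almost surely to a positive limit. Generation $\lfloor t/2\rfloor$ then has at least $n^{2\eta}$ vertices with probability $1-o(1)$.

Stop the exploration at that generation. From each of $\lfloor n^{2\eta}\rfloor$ of its vertices, try to grow a path through $k$ unused private members, as in the proof of Theorem 1. Only $o(m)$ images are ever used, so each attempt succeeds with conditional probability at least $n^{-\eta/2}$.

With high probability this produces $2\lceil n^\eta\rceil$ disjoint private bags, all within distance $t/2+k\le t$ of $\{x,y\}$. The restricted class is therefore rich. It contains $x$ and $y$, so the rule accepts. ■
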